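# Communicating Optimally with Unknown Teams of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that joins an unfamiliar team must learn about its task and its teammates while deciding which messages are worth their cost. Barrett, Agmon, Hazon, Kraus, and Stone modeled this problem as a bandit with $n$ teammates and $R$ rounds, and showed that an $\eta$-optimal behavior can be found in $\mathrm{poly}(n,R,1/\eta)$ time. This paper improves their theorem. The running time can be made polynomial in $R$, in the *smaller* of $n$ and $1/\eta$, and in the *logarithm* of the larger. With exact arithmetic, an exactly optimal behavior can be found in polynomially many operations. Both results allow mixed teams and correlated priors. We also give a polynomial algorithm that needs no prior, and an algorithm whose time is polylogarithmic in both $n$ and $R$ when error is measured per pull.

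## 1 Introduction

Agents built by different designers increasingly have to work together without agreeing on a strategy first. This challenge is known as *ad hoc teamwork* [18]. When the agents share a language, a newcomer can help by passing on what it has seen. However, the value of a message depends on how the teammates make decisions, which the newcomer may not know.

Barrett et al. [6] studied this problem in a multi-armed bandit with costly messages. Their main result, Theorem 2 of [6], concerns unknown arms and a team that is either $\varepsilon$-greedy or UCB($c$), with uniform priors on the parameters. It gives an $\eta$-optimal behavior in $\mathrm{poly}(n,R,1/\eta)$ time, and we know of no stronger guarantee for this problem. The proof covers the belief space with small balls, so its cost grows polynomially with both the precision and the size of the team.

We improve on that result in three ways. First, we remove the approximation: the problem can be solved exactly in $\mathrm{poly}(n,R)$ arithmetic operations, or to within $\eta$ in $\mathrm{poly}(n,R,\log(1/\eta))$ bit operations. Second, we bound the influence of one agent on a large team. Together these give our main result, Theorem 2, with running time
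$$\mathrm{poly}\big(R,\ \min\{n,1/\eta\},\ \log(n/\eta)\big).$$
As in [6], $\eta$ is an additive error in the *total* reward, even though that reward grows with $n$. Third, we show how to plan without a prior, and how to handle exponentially long horizons when error is measured per pull.

## 2 Background and Problem Description

We use the domain of [6], extended to teams that contain several kinds of teammates.

### 2.1 Bandit Setting

There are $k\ge2$ Bernoulli arms with unknown means $\mu_1,\dots,\mu_k$. The ad hoc agent and its $n\geq 1$ teammates play $R$ rounds, making $N=(n+1)R$ pulls in all. A *knowledge vector* lists a number of pulls $p_i$ and a number of successes $s_i$ for each arm. Following [6], $K_t$ records the teammates' pulls, $K_a$ records the agent's pulls, and $K_c$ records what the agent has communicated.

At the start of a round, the agent may send one message of each type:

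- **obs** adds its pull from the previous round, if any, to $K_c$.
- **mean**$_i$ then overwrites the entry of $K_c$ for arm $i$ with that of $K_a$.
- **suggest**$_i$ recommends arm $i$.

Thus $K_c$ always describes a subset of the agent's pulls. Next, all players pull simultaneously, and the agent sees everyone's arm and payoff. The reward is the sum of all payoffs minus the cost of the agent's messages. Costs are fixed nonnegative rationals totaling at most $\kappa$ per round. The teammates always share their results with one another, and we omit the constant cost of this sharing.

### 2.2 Teammate Behavior

The teammates are divided into $m$ known groups of sizes $n_1,\dots,n_m$. Each group has its own hidden behavior, either $\varepsilon$-greedy or UCB($c$) [2], with $\varepsilon,c\in[0,1]$. We set $c=0$ for a greedy group and $\varepsilon=0$ for a UCB group. Throughout, $k$ and $m$ are constants. The setting of [6] has $k=2$ and $m=1$.

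Teammates act on the *pooled knowledge* $K_t+K_c$. Writing $P=\sum_i p_i$, a group gives arm $i$ the index
$$I_i=\frac{s_i}{p_i}+c\sqrt{\frac{\ln P}{p_i}}.\tag{1}$$
Its *preferred set* consists of the arms with $p_i=0$, if there are any, and otherwise of the arms of largest index. A UCB group keeps only the least pulled of these. Each member independently pulls a uniformly random arm with probability $\varepsilon$, and otherwise pulls a uniformly random preferred arm.

Ties and unpulled arms are left unspecified in [6], so these conventions are ours. The least-pulled rule matters for only finitely many values of $c$. Our large-team bounds use the fact that teammates choose independently and uniformly in the first round.

As in the proof of Lemma 1 of [6], these behaviors respond to messages only through the pooled knowledge. The hidden probability of following suggestions, used in the experiments of [6], is outside both their theorem and ours.

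### 2.3 Objectives

Let $\theta$ consist of the arm means and the groups' behaviors. A policy $\pi$ may be randomized and may depend on the whole history. Its expected total reward is $V^\pi(\theta)$, and $V^*(\theta)=\max_\pi V^\pi(\theta)$.

Given a prior $\nu$, let $V^\pi(\nu)=\int V^\pi(\theta)\,d\nu$. A policy is *$\eta$-optimal* if $V^\pi(\nu)$ is within $\eta\in(0,1)$ of the maximum. Without a prior, we judge a policy by its *worst-case regret* $\sup_\theta\big(V^*(\theta)-V^\pi(\theta)\big)$.

Our time bounds cover both the initial planning and each later decision. The results of a round are supplied as counts for each group and arm. Time is measured in bit operations unless stated otherwise.

## 3 Applying the Models

This section compresses histories into polynomially many summaries without losing information. Barrett et al. observed that the values of $c$ consistent with a history form an interval, and they discretized its endpoints. In fact, the endpoints come from a small set that is known in advance.

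To sort that set exactly, we use the following special case of Baker's theorem [4, Theorem 1]. There is an absolute constant $C$ with this property. Let $H\ge4$, let $2\le P,P'\le H$ be integers, and let $\beta_0,\beta_1,\beta_2$ be algebraic numbers of degree at most 2 and height at most $H$. Then $\beta_0+\beta_1\ln P+\beta_2\ln P'$ is either zero or at least $\exp(-C\ln^4H)$ in absolute value.

**Lemma 1.** *In $\mathrm{poly}(N)$ time, $[0,1]$ can be partitioned into $O(N^5)$ intervals, called cells, with the following property. For every pooled knowledge $K$ and arm $i$, the set $J_i(K)$ of values $c$ for which UCB($c$) prefers arm $i$ is a union of consecutive cells, computable in $\mathrm{poly}(N)$ time.*

*Proof.* If some arm is unpulled, the preferred set does not depend on $c$. Otherwise, compare two arms with counts $(p,s)$ and $(p',s')$. If $p=p'$, the comparison does not depend on $c$. If $p<p'$, the first arm wins when $c\ge\tau$ and loses when $c<\tau$, where
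$$\tau=\frac{s'/p'-s/p}{\sqrt{\ln P}\,\big(p^{-1/2}-p'^{-1/2}\big)}.$$
Each threshold $\tau$ is determined by five integers between $0$ and $N$. Cut $[0,1]$ at every threshold in $(0,1]$, assigning each cut point to the cell on its right. An arm is preferred exactly when it loses no comparison. Therefore $J_i(K)$ is a possibly empty union of consecutive cells.

The sign of $\tau$ is the sign of a rational number. Moreover, $\tau^2=\alpha/\ln P$, where $\alpha\in\mathbb Q(\sqrt{pp'})$ has height $N^{O(1)}$. Comparing a positive threshold with another one, or with $1$, amounts to finding the sign of $\alpha\ln P'-\alpha'\ln P$ or of $\alpha-\ln P$. By Baker's theorem, $O(\log^4N)$ bits of precision decide this sign, including the case of equality. □

The agent learns nothing between sending its messages and pulling its arm, so we combine the two into one *decision* $a$. An *outcome* lists the teammates' arms and all payoffs in a round. A history $h$ is a sequence of decisions and outcomes, and we allow outcomes of probability zero.

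The *summary* $z(h)$ contains the round number, $K_t$, $K_a$, $K_c$, and the agent's latest arm and payoff. For each group, it also contains counters $e_0,\dots,e_k,d_1,\dots,d_k$, initially zero, and an interval $J$, initially $[0,1]$. When a member of the group pulls arm $i$ under pooled knowledge $K$, we make three updates:

- Let $T$ be the set that a greedy group would prefer. Increment $e_{|T|}$ if $i\in T$, and increment $e_0$ otherwise.
- Increment $d_j$, where $j$ is the number of arms, including $i$, with the same pooled counts as arm $i$.
- Replace $J$ by $J\cap J_i(K)$.

Let $\pi(h)$ be the product of the probabilities that $\pi$ gives to the decisions in $h$. Let $M(z,a,z')$ be the number of outcomes that lead from summary $z$ to summary $z'$ under decision $a$.

**Lemma 2.** *There are $N^{O(km)}$ summaries. They and the numbers $M(z,a,z')$ can be computed in $\mathrm{poly}(N)$ time. Furthermore, there are functions $L_z$ such that, for every $\pi$ and $\theta$, history $h$ has probability $\pi(h)L_{z(h)}(\theta)$.*

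*Proof.* A summary consists of $O(km)$ integers of size $O(N)$ and $m$ intervals, each specified by two cells. The next summary depends on the outcome only through the agent's payoff and each group's pulls and successes on each arm. These counts take at most $2(n+1)^{2km}$ values. The number of outcomes with given counts is a product of multinomial coefficients. A forward search therefore computes the summaries and $M$.

Put $\phi_0(\varepsilon)=\varepsilon/k$, and put $\phi_j(\varepsilon)=(1-\varepsilon)/j+\varepsilon/k$ for $j\ge1$. A greedy teammate pulls arm $i$ with probability $\phi_{|T|}(\varepsilon)$ if $i\in T$, and with probability $\phi_0(\varepsilon)$ otherwise.

If a UCB teammate prefers arm $i$, its preferred set consists of exactly the $j$ arms with the same counts as $i$. It therefore pulls arm $i$ with probability $\mathbf 1[c\in J_i(K)]/j$. Multiplying over the history gives
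$$L_z(\theta)=\prod_{i}\mu_i^{S_i}(1-\mu_i)^{F_i}\prod_g\lambda_g,\qquad
\lambda_g=\begin{cases}\prod_{j=0}^k\phi_j(\varepsilon_g)^{e_j}&\text{if $g$ is greedy},\\[2pt] \mathbf 1[c_g\in J]\prod_{j=1}^kj^{-d_j}&\text{if $g$ is UCB}.\end{cases}$$
Here $S_i$ and $F_i$ count the successes and failures in $K_t+K_a$, and $\lambda_g$ uses the counters and interval of group $g$. □

The proof in [6] treats random pulls as recognizable, which Lemma 2 does not require. If the agent is told which pulls are random, the construction still works. One takes $\phi_j=(1-\varepsilon)/j$ for $j\ge1$, and a random pull increments $e_0$ and empties $J$.

We now describe all policies by linear constraints, adapting the path counting used for single-agent bandits [3, 10]. Let $z_1$ be the initial summary. A *flow* assigns a number $f(z,a)\ge0$ to each summary in rounds $1,\dots,R$ and each decision, subject to
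$$\sum_af(z_1,a)=1,\qquad \sum_{a'}f(z',a')=\sum_{z,a}M(z,a,z')f(z,a)\quad(z'\ne z_1).\tag{2}$$
Let $\rho_\theta(z,a)$ be the expected reward of the current round.

**Lemma 3.** *For every policy $\pi$ there is a flow $f$, and for every flow $f$ there is a policy $\pi$, such that*
$$V^\pi(\theta)=\sum_{z,a}f(z,a)L_z(\theta)\rho_\theta(z,a)\quad\text{for all }\theta.\tag{3}$$
*Every flow satisfies $\sum_{z,a}f(z,a)\le R(2k)^N$.*

*Proof.* Given $\pi$, set $f(z,a)=\sum_{h:z(h)=z}\pi(h)\pi(a\mid h)$. Every nonempty history extends a unique shorter history by one decision and one outcome, which gives (2). Lemma 2 gives (3).

Given $f$, let $\pi$ choose $a$ at summary $z$ with probability $f(z,a)/\sum_{a'}f(z,a')$, and let it choose arbitrarily if the denominator is zero. By (2) and induction on the round, the flow of $\pi$ is $f$.

Finally, each round multiplies the total flow by the number of outcomes, which is at most $(2k)^{n+1}$. □

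## 4 Theoretical Analysis

We begin by removing the approximation. We then address, in turn, the size of the team, the need for a prior, and the length of the horizon. Table 1 lists the results.

| Prior | Error | Time | Source |
|---|---|---|---|
| Uniform, $m=1$ | $\eta$ | $\mathrm{poly}(n,R,1/\eta)$ | [6] |
| Any, with exact moments | $0$ | $\mathrm{poly}(n,R)$ arithmetic operations | §4.1 |
| Computable | $\eta$ | $\mathrm{poly}(n,R,\log(1/\eta))$ | §4.1 |
| Computable, bounded density | $\eta$ | $\mathrm{poly}(R,\min\{n,1/\eta\},\log(n/\eta))$ | §4.2 |
| None | $\eta$ | $\mathrm{poly}(n,R,1/\eta)$ | §4.3 |
| Computable, or none | $\zeta$ per pull | $\mathrm{poly}(1/\zeta,\log n,\log R)$ | §4.4 |

Table 1: Guarantees when both the arms and the teammates are unknown.

### 4.1 Exact Planning

Divide the parameter space into *pieces* by specifying, for each group, either that it is greedy or that it is UCB with $c$ in a given cell. A *moment* of $\nu$ is the integral over one piece of a monomial of degree at most $2N$ in the $\mu_i$ and $\varepsilon_g$. There are $\mathrm{poly}(N)$ moments.

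We call $\nu$ *computable* if each moment can be found to within $2^{-b}$ in $\mathrm{poly}(N,b)$ time. This allows correlations among the arms and the groups. The prior of [6], with a rational probability for each type, is computable: each moment is a rational number, possibly multiplied by the length of a cell.

On each piece, $L_z(\theta)\rho_\theta(z,a)$ is a polynomial of degree at most $2N$ in at most $k+m$ variables. Its coefficients are rationals computable in $\mathrm{poly}(N)$ time. Hence
$$G(z,a)=\int L_z(\theta)\rho_\theta(z,a)\,d\nu$$
is an explicit linear combination of moments. Set $W=0$ after the last round, and work backward using
$$W(z)=\max_a\Big[G(z,a)+\sum_{z'}M(z,a,z')W(z')\Big].$$
For every flow, (2) gives
$$\sum_{z,a}f(z,a)G(z,a)\le\sum_{z,a}f(z,a)\Big[W(z)-\sum_{z'}M(z,a,z')W(z')\Big]=W(z_1).$$
Equality holds for the flow of a policy that always makes a maximizing decision. By Lemma 3, this policy is optimal among all policies.

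For a computable prior, replace each $G(z,a)$ by a dyadic rational within $\eta/(2R(2k)^N)$ of it. This requires only $\mathrm{poly}(N)+\log(1/\eta)$ bits of each moment. By the last claim of Lemma 3, the value of every flow changes by at most $\eta/2$, so the recursion returns an $\eta$-optimal policy. The recursion only compares, adds, and multiplies by the integers $M$, so its numbers have polynomial length. This proves Theorem 1.

**Theorem 1.** *Given the moments of any prior, an exactly optimal policy can be calculated in $\mathrm{poly}(n,R)$ arithmetic operations and comparisons. For any computable prior, an $\eta$-optimal policy can be calculated in $\mathrm{poly}(n,R,\log(1/\eta))$ time.*

### 4.2 Large Teams

One message can redirect all $n$ teammates, so it is not immediate that communication loses its value as the team grows. For fixed $R$, we show that messages change a decision with probability $O(1/n)$. This alone would leave a constant gain. However, the arms that the team would have preferred anyway are nearly optimal, and the two facts together make the gain vanish.

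Let $\mu^*=\max_i\mu_i$. Let $\mu(T)$ be the average of $\mu_i$ over $i\in T$, and let $\bar\mu$ be the average over all arms. If the agent pulls arm $i_r$ and group $g$ prefers $T_{g,r}$ in round $r$, then
$$V^\pi(\theta)=\mathbb E\sum_{r=1}^R\Big[\mu_{i_r}-\mathrm{cost}_r+\sum_gn_g\big((1-\varepsilon_g)\mu(T_{g,r})+\varepsilon_g\bar\mu\big)\Big].\tag{4}$$
Under every policy, $T_{g,1}$ is the set of all arms.

Put $\ell=\ln(2kN)$ and $w=\sqrt{2k\ell/n}$, and define two events:

- $A$: every arm receives at least $n/(2k)$ of the teammates' pulls in round 1.
- $E$: for all $i$ and $p\ge1$, the teammates' first $p$ payoffs from arm $i$, if they exist, have average within $\sqrt{2\ell/p}$ of $\mu_i$. The same holds for the agent's own payoffs.

**Lemma 4.** *For every $\theta$ and every policy, $\Pr(E)\ge1-N^{-3}$. If $n\ge32k\ell$, then $\Pr(A\cap E)\ge1-N^{-3}$.*

*Suppose that $E$ holds, that $K_c$ consists of an initial segment of the agent's payoffs from each arm, and that every arm has at least $u>0$ pooled pulls. Then every preferred arm, and every arm of largest pooled mean, has true mean at least $\mu^*-6\sqrt{\ell/u}$.*

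*Proof.* The successive payoffs from an arm may be drawn in advance as an independent sequence. Hoeffding's inequality and a union bound show that $E$ fails with probability at most $2kNe^{-4\ell}=(2kN)^{-3}$. The number of first-round pulls of an arm is $\mathrm{Bin}(n,1/k)$. By Chernoff's bound, $A$ fails with probability at most $ke^{-n/(8k)}$, which is at most $(2kN)^{-3}$ when $n\ge32k\ell$.

On $E$, the mean of $p$ payoffs from the teammates and $p'$ from the agent has error at most
$$\frac{\sqrt{2\ell p}+\sqrt{2\ell p'}}{p+p'}\le2\sqrt{\frac{\ell}{p+p'}}\le2\sqrt{\ell/u}.$$
The second term of (1) is at most $\sqrt{\ell/u}$. Thus every index and every pooled mean is within $3\sqrt{\ell/u}$ of the true mean, and the claim follows. □

A prior has *bounded density* if, conditional on the behaviors, $(\mu_1,\dots,\mu_k)$ has density at most a known constant $D$. The prior of [6] has $D=1$.

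The *silent policy* $\sigma$ sends no messages. It first pulls an arm of largest prior mean, and afterwards pulls an arm of largest pooled mean among those the team has tried.

**Lemma 5.** *If $\nu$ has bounded density and $n\ge32k\ell$, then every policy $\pi$ satisfies*
$$V^\pi(\nu)-V^\sigma(\nu)\le61\,Dmk^3R^{km+2}\,w.$$

*Proof.* We couple a run of $\pi$ with a run of $\sigma$. First draw $\theta$. Then, for each group $g$ and nonempty set $T$ of arms, draw a list of $R$ independent *batches*. A batch gives the arms and payoffs of the members of $g$ for one round in which they prefer $T$. In each run, a group that prefers $T$ uses the next batch of this list that the run has not yet used. Each run then has the correct distribution.

Let $u=n/(2k)$ and $\gamma=4R/u=8kR/n$. On $A$, all indices are defined from round 2 onward. Let $Z$ be the event that $A$ holds and the silent run has a *near tie*: in some round $r\ge2$, some group gives two arms indices that differ by at most $\gamma$.

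*Step 1: on $A\setminus Z$, the two runs have the same preferred sets.* This holds in round 1. If it holds before round $r$, the runs have the same $K_t$ in round $r$. The vector $K_c$ adds at most $R$ pulls in total, so it moves each empirical mean by at most $R/u$. With $p_i$ and $P$ taken from $K_t$, it raises the second term of (1) by at most
$$\sqrt{\ln(P+R)}-\sqrt{\ln P}\le R/P\le R/u.$$
Since $\ln P\le\ell\le p_i$, it lowers that term by at most
$$\sqrt{\frac{\ln P}{p_i}}\cdot\frac{R}{2p_i}\le R/u.$$
Each index therefore moves by at most $\gamma/2$. In the absence of a near tie, every group ranks the arms in the same strict order in both runs.

*Step 2: $Z$ is unlikely.* Consider the first round $r$ with a near tie. In rounds $2,\dots,r-1$, every group preferred a single arm. Hence, in round $r$, the vector $K_t$ equals $K(v)$ for some $v\in\{0,\dots,R-1\}^{m\times k}$. Here $K(v)$ is the total of the first-round batches and the first $v_{g,i}$ batches of each list $(g,\{i\})$. For fixed $v$, this sample does not depend on any adaptive choice.

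Fix $v$, a group, and two arms $i\ne i'$. Condition on the behaviors and on the arm choices in all the lists. These determine whether $A$ holds, as well as the pull counts $p_1,\dots,p_k$ of $K(v)$. Given the behaviors, the arm choices are independent of the means, so the means still have density at most $D$. Each vector of success counts therefore has probability at most
$$D\prod_{j=1}^k\int_0^1\binom{p_j}{s_j}x^{s_j}(1-x)^{p_j-s_j}\,dx=D\prod_{j=1}^k\frac1{p_j+1}.$$
For each $s_{i'}$, at most $2\gamma p_i+1$ values of $s_i$ give $|I_i-I_{i'}|\le\gamma$. On $A$, the conditional probability of this near tie is thus at most
$$D\,\frac{2\gamma p_i+1}{p_i+1}\le D\Big(2\gamma+\frac1u\Big)\le\frac{18DkR}{n}.$$
There are $R^{km}$ vectors $v$, $m$ groups, and at most $k^2/2$ pairs of arms. Hence
$$\Pr(Z)\le9Dmk^3R^{km+1}/n.$$

*Step 3: comparing rewards.* Subtract the sum in (4) for $\sigma$ from the sum for $\pi$. Message costs contribute at most zero. The agent's first pull contributes at most zero in expectation, by the choice of $\sigma$.

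Let $E$ refer to the silent run. On $A\cap E$, Lemma 4 shows that the agent's later pulls contribute at most $6wR$. On the same event, the teammates' terms contribute at most $6wnR$, and by Step 1 they contribute zero unless $Z$ occurs. Outside $A\cap E$, these remaining terms total at most $N$. Therefore
$$V^\pi(\nu)-V^\sigma(\nu)\le6wR+6wnR\Pr(Z)+N^{-2}.$$
The lemma follows from Step 2, since $D\ge1$ and $N^{-2}\le w$. □

Because $\ell\le\sqrt{4knR}$, we have $w=O\big((R/n)^{1/4}\big)$. Let
$$n_0=C'R^{4km+9}/\eta^4,$$
where $C'$ is a sufficiently large constant depending on $k$, $m$, and $D$.

If $n\ge n_0$, then $w\le1/4$, which is equivalent to $n\ge32k\ell$, and the bound of Lemma 5 is at most $\eta/2$. In this case the agent uses the silent policy. It chooses a first arm whose prior mean is within $\eta/2$ of the largest, using the moments defined for $N=2$. This loses at most another $\eta/2$. Each later decision compares $k$ fractions of $O(\log N)$ bits.

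If $n<n_0$, the agent uses Theorem 1. In this case $n\le C'R^{4km+9}\min\{n,1/\eta\}^4$. The two cases together prove our main result.

**Theorem 2.** *Suppose that the ad hoc agent knows neither the arms nor the behaviors of its $\varepsilon$-greedy and UCB teammates. Suppose also that its prior is computable and has bounded density, as the uniform prior of [6] does. Then it can calculate an $\eta$-optimal policy in time*
$$\mathrm{poly}\big(R,\ \min\{n,1/\eta\},\ \log(n/\eta)\big).$$

### 4.3 Unknown Priors

An agent meeting a new team may have no prior that it trusts. Since the constraints (2) do not involve $\theta$, they also allow it to minimize its worst-case regret.

Let $1/\delta=\lceil4(1+\kappa)N^2/\eta\rceil$. Form a grid by taking, in each piece, the points at which all $\mu_i$ and $\varepsilon_g$ are multiples of $\delta$. The position of $c_g$ within its cell has no effect on play, so $\mathrm{poly}(N,1/\eta)$ grid points suffice.

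Every $\theta$ has a grid point $\theta'$ in the same piece whose means and exploration rates are within $\delta$ of its own. Couple the runs of a policy under $\theta$ and $\theta'$ so that they agree until a payoff or an exploration coin differs. Such a difference occurs with probability at most $2N\delta$. Total rewards lie in an interval of length $(1+\kappa)N$, so
$$|V^\pi(\theta)-V^\pi(\theta')|\le2(1+\kappa)N^2\delta\le\eta/2$$
for every $\pi$. The same bound follows for $V^*$. Thus a policy's worst-case regret exceeds its largest regret on the grid by at most $\eta$.

At a grid point $\theta'$, the numbers $L_z(\theta')\rho_{\theta'}(z,a)$ are rationals of polynomial length. The recursion of Section 4.1 therefore computes $V^*(\theta')$ exactly. Now minimize $y$ over flows $f$, subject to
$$y\ge V^*(\theta')-\sum_{z,a}f(z,a)L_z(\theta')\rho_{\theta'}(z,a)\quad\text{for every grid point }\theta'.$$
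This is a rational linear program of polynomial size. By Lemma 3, its solution gives a policy whose largest regret on the grid is minimal among all policies. This proves Theorem 3.

**Theorem 3.** *Without any prior, the ad hoc agent can calculate in $\mathrm{poly}(n,R,1/\eta)$ time a policy whose worst-case regret is within $\eta$ of the smallest possible.*

### 4.4 Long Horizons

The preceding bounds are polynomial in $R$. This dependence also becomes polylogarithmic if we allow an error of $\zeta\in(0,1)$ per pull, or $\zeta N$ in total.

**Lemma 6.** *There is a policy that uses no prior, sends at most $k$ messages, makes each decision in $\mathrm{poly}(\log N)$ time, and has worst-case regret $O(N^{5/6}\sqrt{\ell})$.*

*Proof.* We obtain an upper bound on $V^*(\theta)$ from (4) by dropping the costs and replacing every $\mu_{i_r}$, and every $\mu(T_{g,r})$ with $r\ge2$, by $\mu^*$. We bound the loss relative to this quantity.

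If $n\ge R$, use the silent policy with an arbitrary first arm. When $n\ge32k\ell$, Lemma 4 bounds the loss by $2+6wN$. Otherwise $6w>1$, and the same bound is trivial. Since $N\le2n^2$, the loss is $O(N^{3/4}\sqrt\ell)$.

If $n<R$, let $q=\lceil R^{2/3}\rceil$. Pull each arm in turn $q$ times, for as long as rounds remain. Send **mean**$_i$ in the round after finishing arm $i$. From round $kq+1$ onward, pull an arm of largest pooled mean. In those rounds every arm has at least $q$ pooled pulls, so Lemma 4 bounds the loss by
$$(n+1)kq+k\kappa+6N\sqrt{\ell/q}+1=O\big(NR^{-1/3}\sqrt\ell\big).$$
Since $N\le R^2$, this is $O(N^{5/6}\sqrt\ell)$. □

For a sufficiently large constant $C''$, this policy has regret at most $\zeta N$ at every $\theta$ whenever $N\ge C''\zeta^{-7}$. It is then within $\zeta N$ of optimal under both objectives. For smaller $N$, Theorems 1 and 3 with $\eta=\zeta$ take $\mathrm{poly}(1/\zeta)$ time. This proves Theorem 4.

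**Theorem 4.** *For any computable prior, a policy within $\zeta(n+1)R$ of optimal can be calculated in $\mathrm{poly}(1/\zeta,\log n,\log R)$ time. The same holds without a prior for the objective of worst-case regret.*

## 5 Related Work

Stone and Kraus [19] studied ad hoc teamwork in a bandit with a known teammate and no messages. The closest work to ours is that of Barrett et al. [6]. We take from them the domain, the three knowledge vectors, and the observation that the consistent values of $c$ form an interval. Their guarantee rests on the covering numbers of Hsu et al. [12], which our analysis does not need. Mirsky et al. [17] and Macke et al. [16] examine the value of communication when a teammate's plan is unknown, and Albrecht and Stone [1] estimate continuous parameters within teammate types. These works concern other domains and do not improve the bound of [6].

Dynamic programming over success counts goes back to Bellman [7]. Hardwick and Stout [10] separate path counts from likelihoods to evaluate bandit policies. Baas et al. [3] use this factorization in a linear program with constraints under several priors. Lemma 3 adapts that idea, which is also related to the sequence form of extensive games [14]. Lemmas 1 and 2 are what make it apply to unknown teammates. Hoang and Low [11] allow general parametric models and priors for another agent. Their exact representation grows doubly exponentially with the horizon, and their polynomial algorithm is a point-based approximation.

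Our large-team analysis borrows from voting theory, where Good and Mayer [9] and Chamberlain and Rothschild [8] show that, under a continuous prior, one vote is decisive with probability of order $1/n$. Lemma 5 extends that calculation to adaptively collected data, using a batched form of the standard reward-stack model [15]. Other research considers how myopic bandit learners fail [5] and how a platform that controls their information can guide them [13]. In our setting, the agent controls only the reporting of its own observations.

## 6 Conclusion

The earlier guarantee for communicating with unknown teammates was approximate, and polynomial in both the precision and the size of the team. We showed that the problem has an exact representation of polynomial size and that messages have vanishing total value in a large team. As a result, the planning time depends only polylogarithmically on the larger of $n$ and $1/\eta$. The same representation handles mixed teams, correlated priors, and planning without a prior.

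These results are theoretical, and the degrees of the polynomials are large and grow with $k$ and $m$. We leave open whether a fixed additive error can be achieved in time polylogarithmic in $R$, and whether planning remains tractable when every teammate has its own hidden parameter.
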